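# Content-Style Identification from Differential Independence Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired multi-domain data are commonly described as nonlinear mixtures of shared content and domain-specific style. Timilsina, Nguyen, Shrestha and Fu (2026) identify both blocks from two conditions: orthogonality of the content and style Jacobians, called differential independence, and a domain variability assumption. The second condition cannot hold for finitely many domains with latent densities. We show that it can be removed. If the block dimensions satisfy $d_Cd_S>d_C+d_S$, differential independence identifies content, style and their dimensions, up to exchanging the blocks, for an open and dense set of nondegenerate generators. One domain suffices, and the latent distribution is arbitrary. Two domains with different style distributions also exclude the exchange. The learned generator must be sufficiently smooth. For large blocks $C^2$ suffices, whereas $C^1$ never does. For every pair of dimensions outside the stated range, generic local uniqueness fails.

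## 1 Introduction

Domain translation and counterfactual generation change the style of a sample while preserving its content. They are well posed only if the data determine which variations belong to which block. This question of *identifiability* is hardest when samples from different domains are unpaired and style depends statistically on content.

### 1.1 Existing Approaches and Challenges

Guarantees for unpaired domains have relied on independent latent coordinates (Kong et al., 2022; Xie et al., 2023), independent blocks (Shrestha & Fu, 2025), or sparse Jacobians (Yan et al., 2023). Timilsina et al. (2026) replace these with *content-style differential independence* (CSDI), under which content and style move a sample in orthogonal directions.

Their proof uses CSDI only to recover style once content is known. Content itself comes from a domain variability assumption inherited from earlier work. That assumption is never satisfied by finitely many domains with latent densities (Proposition 2.1). We therefore ask: *can differential independence identify both blocks by itself?*

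### 1.2 Contributions

*(i) Identifiability without Domain Variability.* We keep the learning criterion of Timilsina et al. For $d_Cd_S>d_C+d_S$ and a generic nondegenerate CSDI generator, every sufficiently smooth solution recovers the two blocks (Theorem 3.3). The generic set does not depend on the latent distributions. The true block sizes need not be known.

*(ii) Limits in Dimension and Smoothness.* A scalar block makes every generator ambiguous. Two blocks of dimension two make a dense set of generators locally ambiguous. In all dimensions, every generator admits spurious $C^1$ solutions (Theorem 4.1).

## 2 Background

### 2.1 Multi-Domain Content-Style Model

Write $p=d_C$, $q=d_S$ and $m=p+q$. Let $\mathcal C\subset\mathbb R^p$ and $\mathcal S\subset\mathbb R^q$ be bounded, connected and open, and put $\mathcal Z=\mathcal C\times\mathcal S$. Domain $n\in[N]$ produces
$$x^{(n)}=g(c,s^{(n)}),\qquad (c,s^{(n)})\sim P_n. \tag{1}$$
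The laws $P_n$ on $\mathcal Z$ share their content marginal and are otherwise arbitrary.

A *generator* is a map $g$ into $\mathbb R^d$ that is $C^\infty$ near $\overline{\mathcal Z}$ and is an injective immersion on $\overline{\mathcal Z}$. The data manifold is $\mathcal X=g(\mathcal Z)$. The generator satisfies CSDI if $(J_cg)^\top J_sg=0$ on $\mathcal Z$.

### 2.2 Content-Style Identifiability

**Learning Criterion.** Timilsina et al. seek an invertible CSDI generator that reproduces all domains with a shared content law. Accordingly, a *solution* with block sizes $(\hat p,\hat q)$ is a diffeomorphism $\hat g$ from an open subset of $\mathbb R^{\hat p}\times\mathbb R^{\hat q}$ onto $\mathcal X$ such that:

- $(J_{\hat c}\hat g)^\top J_{\hat s}\hat g=0$;
- the first block of $\hat g^{-1}(x^{(n)})$ has the same law for all $n$.

Necessarily $\hat p+\hat q=m$. The learned variables are $h=(\hat c,\hat s)=\hat g^{-1}\circ g$.

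**Existing Guarantee.** Theorem 3.4 of Timilsina et al. concludes that $\hat c=\gamma(c)$ and $\hat s=\delta(s)$ with $\gamma,\delta$ invertible. It uses known block sizes and *domain variability*. This requires that whenever a measurable set has positive probability in every domain and is not a cylinder $\mathcal B\times\mathcal S$, two domains give it different probabilities.

**Limitations.** Lyapunov's convexity theorem shows that this asks too much.

**Proposition 2.1.** *If $P_1,\dots,P_N$ have Lebesgue densities, domain variability fails. It fails even if sets that are cylinders up to null sets are exempted.*

The proof is in Appendix A.

## 3 Main Results

### 3.1 Orthogonal Charts of the Data Manifold

Let $G=(Jg)^\top Jg$ be the induced metric, and put $H=\mathbb R^p\times0$ and $V=0\times\mathbb R^q$. CSDI says that $G$ takes values in the space $\mathbb B$ of symmetric block-diagonal matrices. A spurious solution is a second way to block-diagonalize this metric.

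**Definition 3.1.** An *orthogonal chart* is a $C^1$ map $h=(\hat c,\hat s)$ from a connected open set $\Omega\subset\mathcal Z$ to $\mathbb R^{\hat p}\times\mathbb R^{\hat q}$, with invertible Jacobian, such that
$$\hat H=\ker J\hat s\quad\text{and}\quad\hat V=\ker J\hat c$$
are $G$-orthogonal. It is *trivial* at a point if $\hat H\in\{H,V\}$ there. A chart or solution is *regular* if $\hat p,\hat q\ge2$ and one of the following holds:

- **(R1)** it is of class $C^{m^2+1}$;
- **(R2)** it is of class $C^2$, and $(\hat p-1)(\hat q-1)\ge9(m+1)$.

The generator is *rigid* if every regular orthogonal chart is trivial at every point.

Networks with smooth activations have the smoothness required in (R1). The inequality in (R2) holds for the block sizes $(96,32)$ and $(500,12)$ used by Timilsina et al.

**A Second-Order Constraint.** Orthogonality at a single point allows any rotation of the tangent space. Orthogonality on an open set is more restrictive. For content indices $i,j$ and style indices $\alpha,\beta$, it forces
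$$\langle\partial_i\partial_\alpha\hat g,\partial_j\partial_\beta\hat g\rangle=\langle\partial_i\partial_\beta\hat g,\partial_j\partial_\alpha\hat g\rangle. \tag{2}$$
The normal parts of these second derivatives are prescribed by the shape of $\mathcal X$. For large blocks, a wrong splitting has too few free parameters to satisfy (2). For small blocks, the obstruction appears in higher derivatives.

### 3.2 Identifiability Result

**Assumption 3.2 (Nondegeneracy).** The generator is *free*: the vectors $\partial_ig$ and $\partial_i\partial_jg$, $i\le j$, are linearly independent at every point of $\overline{\mathcal Z}$.

Let $\mathcal G_d$ be the set of free CSDI generators into $\mathbb R^d$, with the topology of uniform convergence of all derivatives on $\overline{\mathcal Z}$. It is nonempty for $d\ge d_0:=m(m+3)/2+pq$.

**Theorem 3.3 (Identifiability of Content and Style).** *Let $pq>p+q$.*

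*(a) The rigid generators contain an open and dense subset of $\mathcal G_d$. Moreover, every CSDI generator, free or not, is a $C^\infty$ limit of rigid CSDI generators after $d_0$ zero coordinates are appended.*

*(b) Let $g$ be a rigid CSDI generator. For every $N\ge1$ and all latent laws in (1), every regular solution satisfies either*
$$\hat c=\gamma(c),\quad\hat s=\delta(s),\quad(\hat p,\hat q)=(p,q), \tag{3}$$
*or*
$$\hat c=\gamma(s),\quad\hat s=\delta(c),\quad(\hat p,\hat q)=(q,p), \tag{4}$$
*where $\gamma,\delta$ are diffeomorphisms onto their images. If two domains have different style marginals, or if $\hat p\ne q$, then (3) holds.*

The condition $pq>p+q$ means $p,q\ge2$ and $m\ge5$. If all style marginals coincide, exchanging the blocks gives a valid solution, so (4) cannot be omitted. Some generators must also be excluded: when $G=I$, every rotation is an orthogonal chart.

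The theorem rests on a criterion involving finitely many derivatives of $G$. Let $\mathcal J^k$ be the space of $\mathbb B$-valued polynomials of degree at most $k$ with positive definite constant term. Let $j^kG(z)\in\mathcal J^k$ be the Taylor polynomial of $G(z+\cdot)$, called its $k$-jet.

**Proposition 3.4 (Rigidity Criterion).** *Let $pq>p+q$ and $k=m^2$. There is a closed semialgebraic set $\Sigma\subset\mathcal J^k$ of codimension greater than $m$, depending only on $(p,q)$, with the following property. A CSDI generator is rigid whenever $j^kG(z)\notin\Sigma$ for a dense set of $z\in\mathcal Z$.*

This criterion needs neither Assumption 3.2 nor a bound on $d$. It is proved in Appendices B and C, and Theorem 3.3 is proved in Appendix D.

### 3.3 Impact of Inexact Orthogonality

Identification persists when the true and learned generators are only approximately orthogonal.

**Corollary 3.5.** *Let $g$ be a rigid CSDI generator and $\hat p,\hat q\ge2$. Take $\nu=m^2+1$, or $\nu=2$ if the inequality in (R2) holds. For every compact $K\subset\mathcal Z$ and all $L,\varepsilon>0$ there is $\zeta>0$ with the following property. Suppose that $\hat g\circ h$ is a generator and that, on $\mathcal Z$,*
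$$\|J(\hat g\circ h)-Jg\|\le\zeta,\quad\|(J_{\hat c}\hat g)^\top J_{\hat s}\hat g\|\le\zeta,\quad\|Jh\|_{C^\nu}\le L,\quad\|(Jh)^{-1}\|\le L.$$
*Then $\sup_K(\|J_s\hat c\|+\|J_c\hat s\|)\le\varepsilon$, possibly after exchanging $\hat c$ and $\hat s$.*

The proof is in Appendix D. Unlike Theorem 3.6 of Timilsina et al., this statement needs no domain variability, but it gives no explicit rate.

## 4 Sharpness in Dimension and Smoothness

**Theorem 4.1.** *Suppose that the laws $P_n$ agree on $\mathcal C_0\times\mathcal S$ for some nonempty open $\mathcal C_0\subset\mathcal C$.*

*(a) If $\min(p,q)=1$, every CSDI generator has a $C^\infty$ solution with block sizes $(p,q)$ that satisfies neither (3) nor (4).*

*(b) If $p=q=2$, the generators that are not rigid are dense in $\mathcal G_d$.*

*(c) For all $p,q\ge1$, every CSDI generator has a $C^1$ solution with block sizes $(p,q)$ that satisfies neither (3) nor (4).*

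The hypothesis on the laws is automatic for $N=1$, and it allows different style marginals for $N\ge2$. Parts (a) and (b) cover all pairs with $pq\le p+q$. Part (b) is local: it yields spurious solutions on a small latent box. Part (c) shows that $C^2$ in (R2) cannot be lowered to $C^1$. The proof is in Appendix E.

## 5 Related Works

**Identifiability from Jacobian Structure.** Independent mechanism analysis combines orthogonality of all Jacobian columns with independent sources (Gresele et al., 2021; Buchholz et al., 2022; Ghosh et al., 2023). Simon et al. (2026) treat dependent scalar factors under analyticity, a product support and a further condition on relative frames. Matthes et al. (2026) identify blocks without statistical assumptions, using Jacobian supports, sparsity or vanishing mixed derivatives. Assumption 3.2 resembles the sufficient nonlinearity condition of Lachapelle et al. (2023). Here the only structural constraint on the learner is orthogonality between two blocks.

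**Factorization of Data Manifolds.** Pfau et al. (2020) recover factors from the metric through the de Rham decomposition. This requires a Riemannian product. Under CSDI, both diagonal blocks of $G$ may depend on both variables.

**Orthogonal Coordinates.** DeTurck and Yang (1984) and Gauduchon and Moroianu (2020) study when a metric can be diagonalized. The closest geometric work is Grant and Vickers (2009). They prove that analytic four-dimensional metrics are locally $2+2$ block diagonal, and they find the four-dimensional case of the curvature relation (8) below. Theorem 4.1(b) is a power-series version of their mechanism. Our main result concerns uniqueness in higher dimensions. Its genericity step is the standard jet transversality argument. Theorem 4.1(c) adapts the iteration of Nash (1954) and Kuiper (1955).

## 6 Conclusion

When $d_Cd_S>d_C+d_S$, the metric of a generic nondegenerate CSDI data manifold determines its two latent blocks. Domain differences are needed only to decide which block is the content.

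**Limitations and Future Works.** Freeness requires $d\ge m(m+3)/2$, which exceeds the image dimensions in the experiments of Timilsina et al. Proposition 3.4 applies for smaller $d$, but we have not shown that its hypothesis is generic there. The constants in (R1) and (R2) are not optimized. All results concern population distributions supported on an exact manifold.

---

# Supplementary Materials

## A Preliminaries and Proof of Proposition 2.1

**Semialgebraic Sets** (Bochnak et al., 1998). A semialgebraic set is a finite union of smooth submanifolds. Its closure and its projections are semialgebraic, of no larger dimension. Its dimension is at most that of a projection plus the largest fiber dimension.

**Nash's Perturbation Theorem** (Nash, 1956; Gromov, 1986, §2.3). Let $g$ be smooth and free on an open set $\Omega_0\subset\mathbb R^m$. Let $\Theta_j\to0$ in $C^\infty$ be symmetric matrix fields supported in a fixed compact subset of $\Omega_0$. Then for large $j$ there are smooth maps $g_j$ with
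$$(Jg_j)^\top Jg_j=(Jg)^\top Jg+\Theta_j,\qquad g_j\to g\ \text{ in }C^\infty_{\rm loc}(\Omega_0).$$

**Principal Angles** (Halmos, 1969). Let $H\oplus V$ and $\hat H\oplus\hat V$ be two $G$-orthogonal splittings. Put
$$A=H\cap\hat H,\quad A'=H\cap\hat V,\quad B=V\cap\hat V,\quad B'=V\cap\hat H,$$
with dimensions $a,a',b,b'$. There are orthonormal vectors $e_1,\dots,e_r,f_1,\dots,f_r$ and numbers $t_i>0$ giving orthogonal sums
$$\begin{aligned}H&=A\oplus A'\oplus\operatorname{span}(e_i),&\hat H&=A\oplus B'\oplus\operatorname{span}(X_i),&X_i&=e_i+t_if_i,\\ V&=B\oplus B'\oplus\operatorname{span}(f_i),&\hat V&=A'\oplus B\oplus\operatorname{span}(U_i),&U_i&=e_i-f_i/t_i.\end{aligned} \tag{5}$$
Thus $p=a+a'+r$, $q=b+b'+r$, $\hat p=a+b'+r$ and $\hat q=a'+b+r$. The splitting is trivial exactly when $r=0$ and either $a'=b'=0$ or $a=b=0$.

Suppose that a chart is nontrivial at some point. Nontriviality is an open condition, and $a,a',b,b'$ are upper semicontinuous. We may therefore shrink $\Omega$ so that the chart is nontrivial throughout and these dimensions are constant. We do so in Appendices B and C.

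**Proof of Proposition 2.1.** The sets that equal a cylinder up to a $\sum_nP_n$-null set form a $\sigma$-algebra $\mathcal F$. Some set $T=\{s_1\le t\}$ is not in $\mathcal F$. Otherwise $s_1$ would almost surely be a function of $c$, which is impossible under a density.

By Lyapunov's theorem, the range of a finite-dimensional atomless vector measure is convex. Hence there are partitions $T=T_1\sqcup T_2$ and $\mathcal Z\setminus T=T_3\sqcup T_4$ that halve every $P_n$. Both $T_1\cup T_3$ and $T_2\cup T_3$ have probability $1/2$ in all domains. Their symmetric difference is $T$, so one of them is not in $\mathcal F$. ∎

## B Proof of Proposition 3.4: Charts Satisfying (R1)

We show that a nontrivial chart forces $j^kG$, on a nonempty open set, into a fixed semialgebraic set of codimension greater than $m$.

For an invertible $m\times m$ matrix $T$ and $Q\in\mathbb B$, let $\Lambda_T(Q)$ be the upper right $\hat p\times\hat q$ block of $T^{-\top}QT^{-1}$. Orthogonality of the chart reads $\Lambda_{Jh}(G)=0$.

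**Step 1 (Equations on the metric).** At a point, the kernel of $\Lambda_{Jh}$ consists of the forms $Q\in\mathbb B$ with $Q(\hat H,\hat V)=0$. By (5), this means
$$Q(A,A')=0,\quad Q(B,B')=0,\quad Q(A\oplus A',e_i)=0,\quad Q(B\oplus B',f_i)=0,$$
$$Q(e_i,e_j)=(t_i/t_j)\,Q(f_i,f_j)\qquad(1\le i,j\le r).$$
These equations involve disjoint sets of entries, except for the pair indexed by $(i,j)$ and $(j,i)$. That pair is independent exactly when $t_i\ne t_j$. Therefore
$$\operatorname{rank}\Lambda_{Jh}=\rho_0+\#\{i<j:t_i\ne t_j\},\qquad\rho_0=aa'+bb'+r(m-2r)+\tfrac{r(r+1)}2. \tag{6}$$

**Step 2 (Equations on the chart).** The rank in (6) need not exceed $m$, the number of components of $h$. In that event $h$ satisfies additional equations.

*Claim.* After shrinking $\Omega$ and possibly exchanging $\hat c$ with $\hat s$, there are integers $\rho,\mu\ge0$ with $\rho+\mu\ge m+1$, and a polynomial map $F:\mathbb R^{m\times m}\to\mathbb R^\mu$, such that every $T=Jh(z)$ satisfies:

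1. $\operatorname{rank}\Lambda_T\ge\rho$ and $F(T)=0$;
2. for some $\xi\in\mathbb R^m$, the map $u\mapsto DF_T(u\xi^\top)$ is onto $\mathbb R^\mu$.

The map $F$ comes from a finite list depending only on $(p,q)$.

*Case 1: $ab>0$ or $a'b'>0$.* Exchanging the learned blocks exchanges $(a,b)$ with $(a',b')$. So assume $ab>0$, and assume $a+b\ge a'+b'$ if also $a'b'>0$.

The $\hat q\times p$ matrix $J_c\hat s$ has kernel $A$, so its rank is $p-a=\hat q-b$. Shrink $\Omega$ so that a fixed minor of this size is nonzero; an empty minor equals $1$. Border it with one fixed extra column and, in turn, each of the $b$ remaining rows. The resulting $b$ minors vanish on $\Omega$. Their derivative with respect to the $b$ corner entries is an invertible diagonal matrix. These entries lie in one column, so condition 2 holds for these minors with a coordinate vector $\xi$, and hence with generic $\xi$.

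In the same way $J_s\hat c$, of rank $q-b=\hat p-a$, supplies $a$ minors. The two families involve disjoint rows of $Jh$, so condition 2 holds for them jointly. Take $\mu=a+b$ and $\rho=\rho_0$. Then
$$\rho+\mu-m=(a-1)a'+(b-1)b'+r(m-2r)+\tfrac{r(r-3)}2.$$
If $r\ge1$, this is positive because $m-2r\ge2$. If $r=0$, nontriviality leaves three possibilities, each giving a positive value:

- $b'=0$, so $a=\hat p\ge2$ and $a'\ge1$;
- $a'=0$, so $b=\hat q\ge2$ and $b'\ge1$;
- $a'b'>0$, so $a+b\ge m/2>2$.

*Case 2: $ab=a'b'=0$.* One of $p,q,\hat p,\hat q$ equals $r$, so $r\ge2$. We have
$$\rho_0-m\ge(r-1)(m-2r)+\tfrac{r(r-3)}2\ge0,$$
where the last inequality uses $m\ge5$ when $r=2$. If $\operatorname{rank}\Lambda_{Jh}\ge m+1$ somewhere, shrink $\Omega$ and take $\rho=m+1$, $\mu=0$.

Otherwise every $(m+1)$-minor of $\Lambda_{Jh}$ vanishes on $\Omega$. Some such minor of $\Lambda_T$ is a nonzero rational function of $T$, because a splitting of the same type with distinct $t_i$ has rank at least $\rho_0+1$ by (6). Clearing denominators gives a nonzero polynomial that vanishes on $Jh(\Omega)$.

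Among its nonzero partial derivatives of all orders, including order zero, that vanish on $Jh(\Omega)$, let $F$ have least degree. Then $DF$ does not vanish identically on $Jh(\Omega)$. Shrink $\Omega$ so that it vanishes nowhere. Rank-one matrices span $\mathbb R^{m\times m}$, so condition 2 holds with $\mu=1$ and $\rho=m$. This proves the claim.

**Step 3 (Dimension count).** Let $M_k=\binom{m+k}{m}$, and fix $(\hat p,\hat q,\rho,F)$. Let $\mathcal W$ be the semialgebraic set of $(k+1)$-jets of maps $h$ whose Jacobian $T$ at the base point is invertible and satisfies conditions 1 and 2, and for which $j^k(F(Jh))=0$. We claim that
$$\dim\mathcal W\le mM_{k+1}-\mu M_k.$$

The degree-$i$ part of $F(Jh)$ depends only on the parts of $h$ of degree at most $i+1$. Its derivative with respect to the part of degree $i+1$ is $w\mapsto DF_T(Jw)$. This operator maps onto the homogeneous $\mathbb R^\mu$-valued polynomials of degree $i$.

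To see this for $\mu>0$, take linear coordinates with $y_1=\xi^\top z$. Restrict the values of $w$ to a subspace on which the map in condition 2 is bijective. The equation $DF_T(Jw)=f$ then expresses $\partial w/\partial y_1$ through $f$ and the other first derivatives of $w$. It is solved recursively in powers of $y_1$, starting from $w=0$ on $y_1=0$.

The $\mu M_k$ equations thus have a block-triangular differential with surjective diagonal blocks. This proves the bound on $\dim\mathcal W$.

For a fixed element of $\mathcal W$, the system $j^k(\Lambda_{Jh}(G))=0$ is linear in $j^kG$. It is block triangular with $M_k$ diagonal blocks $\Lambda_T$, so its rank is at least $\rho M_k$. The jets of $G$ that solve it for some element of $\mathcal W$ therefore form a semialgebraic set of codimension at least
$$(\rho+\mu)M_k-mM_{k+1}\ge M_k\Big(1-\frac{m^2}{k+1}\Big).$$
For $k=m^2$, the right side equals $M_k/(k+1)\ge(k+2)/2>m$.

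Let $\Sigma_1$ be the closure of the union of these finitely many sets. By Step 2, a nontrivial chart satisfying (R1) forces $j^kG\in\Sigma_1$ on a nonempty open set.

## C Proof of Proposition 3.4: Charts Satisfying (R2)

**Step 1 (A curvature identity).** Locally put $\hat g=g\circ h^{-1}$, and denote derivatives in the learned coordinates by subscripts. Let $E_{i\alpha}=\langle\hat g_i,\hat g_\alpha\rangle$. For any smooth $\hat g$, the product rule gives
$$\partial_j\partial_\beta E_{i\alpha}-\partial_i\partial_\beta E_{j\alpha}-\partial_j\partial_\alpha E_{i\beta}+\partial_i\partial_\alpha E_{j\beta}=2\big(\langle\hat g_{i\beta},\hat g_{j\alpha}\rangle-\langle\hat g_{i\alpha},\hat g_{j\beta}\rangle\big). \tag{7}$$
By mollification, (7) holds in distributions when $\hat g\in C^2$. Since $E=0$, we obtain (2).

Let $\nabla$ be the Levi-Civita connection of $G$, and let $\Pi$ be the $G$-orthogonal projector onto $\hat H$. The projector is $C^1$. For $X\in\hat H$ and $U\in\hat V$ define
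$$\tau(X,U)=(\nabla_U\Pi)X-(\nabla_X\Pi)U.$$
For the commuting coordinate fields,
$$\tau(\partial_i,\partial_\alpha)=(I-\Pi)\nabla_{\partial_\alpha}\partial_i+\Pi\nabla_{\partial_i}\partial_\alpha=\nabla_{\partial_\alpha}\partial_i.$$
This is the tangential part of $\hat g_{i\alpha}$. The normal part is the second fundamental form $\mathrm{II}(\partial_i,\partial_\alpha)$ of the smooth manifold $\mathcal X$. The Gauss equation reads
$$R(X,Y,U,W)=\langle\mathrm{II}(X,U),\mathrm{II}(Y,W)\rangle-\langle\mathrm{II}(X,W),\mathrm{II}(Y,U)\rangle.$$
Hence, for $X,Y\in\hat H$ and $U,W\in\hat V$, identity (2) becomes
$$R(X,Y,U,W)=\langle\tau(X,W),\tau(Y,U)\rangle_G-\langle\tau(X,U),\tau(Y,W)\rangle_G. \tag{8}$$
The right side depends only on $j^1G$ and the $1$-jet of $z\mapsto\hat H(z)$.

**Step 2 (Number of parameters).** The map $\hat H$ takes values in the set of $\hat p$-planes that meet $H$ and $V$ in dimensions $a$ and $b'$. Such a plane is specified by the flags $A\subset\operatorname{pr}_H\hat H$ and $B'\subset\operatorname{pr}_V\hat H$, together with an isomorphism between their $r$-dimensional quotients. These planes form one orbit of $GL(H)\times GL(V)$. It is a semialgebraic submanifold of the Grassmannian, of dimension
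$$\sigma=aa'+bb'+r(m-r)=\hat p\hat q-ab-a'b'.$$
The $1$-jet of $\hat H$ therefore ranges over a semialgebraic set of dimension $(m+1)\sigma$.

Condition (R2) implies $\hat p,\hat q\ge11$. If $r\ge1$, then $\sigma\ge m/2$. If $r=0$ and $a,b'\ge1$, then $\sigma\ge a'+b=\hat q$. If $r=0$ and $ab'=0$, nontriviality gives $\sigma\ge\hat p$. In all cases $\sigma\ge8$.

**Step 3 (Number of equations).** Fix $j^1G$ and the $1$-jet of $\hat H$. Then (8) is an affine system in the second derivatives of $G$. We show that its rank is at least $\sigma(\hat p-1)(\hat q-1)/8$.

Choose bases of $A,A',B,B'$, add the vectors $e_i,f_i$, and use the corresponding linear coordinates centered at the base point. Adding a homogeneous quadratic $\mathbb B$-valued field $Q$ to $G$ changes $R_{wxyv}$ by
$$\tfrac12\big(\partial_x\partial_yQ_{wv}+\partial_w\partial_vQ_{xy}-\partial_w\partial_yQ_{xv}-\partial_x\partial_vQ_{wy}\big).$$
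A monomial perturbation $Q_{wx}=Q_{xw}=z_yz_v$ is allowed when $w,x$ lie in the same true block. It affects only components with index multiset $\{w,x,y,v\}$. The formula gives three facts.

- **(P1)** If the four indices are distinct, $R_{wxyv}$ can be changed whenever one of $w,x$ shares a true block with one of $y,v$.
- **(P2)** If $x,y\ne w$, then $R_{wxwy}$ can be changed, using $Q_{ww}=z_xz_y$.
- **(P3)** If the four indices are distinct and three share a true block, $(R_{wxyv},R_{wyvx},R_{wvxy})$ can be changed by any vector with zero sum.

Now use the bases of $\hat H$ and $\hat V$ from (5). Call a pair $(X,U)$ of their basis vectors *active* unless it lies in $A\times B$ or $B'\times A'$. There are $\sigma$ active pairs. Call a rectangle $\{X,Y\}\times\{U,W\}$ active if it contains an active pair. There are at least $\sigma(\hat p-1)(\hat q-1)/4$ active rectangles, and each indexes an equation in (8).

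A *cell* is either one basis vector of $A,A',B,B'$ or a pair $\{e_i,f_i\}$; the latter is a *double* cell. Each vector of a rectangle belongs to the span of one cell. Group the active rectangles by their multisets of four cells. Different groups are affected by disjoint sets of monomial perturbations. It therefore suffices to show that each group has rank at least half its size.

First, every active component $R(X,Y,U,W)$ can be changed. Expand it multilinearly.

- If its cells are distinct, the terms have distinct index sets. An active pair has constituents in a common true block, so (P1) applies to some term.
- If a cell repeats, we may take $X=X_i$ and $U=U_i$. Apply (P2) with $w=e_i$ and with constituents $x,y$ of $Y,W$, choosing $x=y=e_j$ if these also share a cell. This index multiset occurs in exactly one term.

This settles groups of size at most two. A larger group has four distinct cells, at least three of them double.

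- With three double cells, say $1,2,3$, and a single vector $w$, the group has size three. Applying (P3) to $\{w,e_1,e_2,e_3\}$ gives rank at least two.
- With four double cells, the group has size six. Perturbations indexed by $\{e_1,e_2,e_3,e_4\}$ give rank two, and they change $R(X_1,X_2,U_3,U_4)$ and $R(X_3,X_4,U_1,U_2)$ equally. A suitable perturbation indexed by $\{f_1,e_2,e_3,e_4\}$ changes these two components in the ratio $t_1:-1/t_1$. So the rank is at least three.

**Step 4 (Conclusion).** By Steps 2 and 3, the $2$-jets of $G$ for which (8) has a solution of the given type form a semialgebraic set of codimension at least
$$\frac{\sigma(\hat p-1)(\hat q-1)}8-(m+1)\sigma\ge\frac{\sigma(m+1)}8>m.$$
Take the closure of the union over all nontrivial types allowed by (R2), and let $\Sigma_2$ be its preimage in $\mathcal J^k$. Put $\Sigma=\Sigma_1\cup\Sigma_2$. A regular chart that is nontrivial somewhere forces $j^kG\in\Sigma$ on a nonempty open set. This proves Proposition 3.4. ∎

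## D Proofs of Theorem 3.3 and Corollary 3.5

**Step 1 (Genericity).** Consider the generators in $\mathcal G_d$ with $j^kG(z)\notin\Sigma$ for all $z\in\overline{\mathcal Z}$. They are rigid by Proposition 3.4. They form an open set because $\Sigma$ is closed and $\overline{\mathcal Z}$ is compact.

For density, let $g\in\mathcal G_d$ be free on an open set $\Omega_0\supset\overline{\mathcal Z}$. Let $G^\flat$ be the block-diagonal part of $G$, which has the same jets as $G$ on $\overline{\mathcal Z}$. Call a $\mathbb B$-valued polynomial $\Theta$ of degree at most $k$ *bad* if $j^k(G^\flat+\Theta)(z)\in\Sigma$ for some $z\in\Omega_0$.

Such a polynomial is determined by its $k$-jet at any point. The bad polynomials are therefore a smooth image of $\Omega_0\times\Sigma$. Since $\operatorname{codim}\Sigma>m$, they have measure zero.

Choose polynomials $\Theta_j\to0$ that are not bad. Multiply them by a fixed cutoff, compactly supported in $\Omega_0$ and equal to $1$ near $\overline{\mathcal Z}$, and apply Nash's perturbation theorem. The resulting maps $g_j\to g$ satisfy CSDI and avoid $\Sigma$ on $\overline{\mathcal Z}$. For large $j$ they remain free and injective there. This proves density.

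**Step 2 (Arbitrary generators).** Define
$$\Phi(c,s)=\big(c,\ s,\ (c_ic_j)_{i\le j},\ (s_\alpha s_\beta)_{\alpha\le\beta},\ (c_i\cos s_\alpha,\ c_i\sin s_\alpha)_{i,\alpha}\big)\in\mathbb R^{d_0}.$$
Each trigonometric pair induces the metric $dc_i^2+c_i^2ds_\alpha^2$, so $\Phi$ satisfies CSDI.

The map $\Phi$ is also free. In a linear relation among its derivatives, the linear coordinates force the first-order coefficients to vanish. The quadratic coordinates then do the same for the second-order coefficients within each block, and the trigonometric pairs for the mixed ones.

Hence $(g,\varepsilon\Phi)\in\mathcal G_{d+d_0}$ for every CSDI generator $g$ and every $\varepsilon>0$. Applying Step 1 and letting $\varepsilon\to0$ completes part (a).

**Step 3 (Content and style).** For a regular solution, $h=\hat g^{-1}\circ g$ is a regular orthogonal chart on $\mathcal Z$. By rigidity, the disjoint closed sets $\{\hat H=H\}$ and $\{\hat H=V\}$ cover $\mathcal Z$. By connectedness, one of them is all of $\mathcal Z$.

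In the first case $J_c\hat s=0$ and $J_s\hat c=0$. Since $\mathcal C$ and $\mathcal S$ are connected, $h=(\gamma(c),\delta(s))$. Both factors are injective local diffeomorphisms because $h$ is. This is (3), and the second case gives (4) in the same way.

Under (4), we have $\hat p=q$, and $\gamma(s^{(n)})$ has the same law for all $n$. Since $\gamma$ is invertible, all style marginals agree. This proves part (b). ∎

**Proof of Corollary 3.5.** Suppose that there are counterexamples $h_j$ with $\zeta_j\to0$. After subtracting constants, the Arzelà–Ascoli theorem gives a subsequence converging in $C^\nu_{\rm loc}(\mathcal Z)$ to a map $h$ with invertible Jacobian. The two bounds involving $\zeta_j$ give $\Lambda_{Jh}(G)=0$. Thus $h$ is a regular orthogonal chart, and $\hat H\equiv H$ or $\hat H\equiv V$. Uniform convergence of $Jh_j$ on $K$ contradicts the choice of $h_j$. ∎

## E Proof of Theorem 4.1

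In parts (a) and (c) we construct an orthogonal chart $h$ that is a diffeomorphism of $\mathcal Z$, with $\hat c=c$ outside $\mathcal C_0\times\mathcal S$. The signed measures $P_n-P_1$ vanish on $\mathcal C_0\times\mathcal S$. Their images under $\hat c$ and $c$ therefore agree and are zero. Hence $g\circ h^{-1}$ is a solution.

### E.1 A Scalar Block

Let $p=1$. Choose a nonzero $\psi\in C_c^\infty(\mathcal C_0\times\mathcal S)$ with $|\partial_c\psi|<1$, and set $\hat c=c+\psi$. The $G$-gradient of $\hat c$ has a positive $c$-component. Dividing by it gives a field $\partial_c+Y$, where $Y$ is tangent to $\mathcal S$ and compactly supported.

Regard $c$ as time. Let $\phi_c$ be the flow of $Y$ on $\mathcal S$ from a fixed initial time, and put $\hat s=\phi_c^{-1}(s)$. Then $\hat s$ is constant along the gradient lines of $\hat c$, which is the required orthogonality.

Along each such line, $\hat c$ has positive derivative and equals $c$ near both ends. So $h$ is a diffeomorphism of $\mathcal Z$. The function $\hat c$ depends on both $c$ and $s$. For $q=1$, exchange the roles of the blocks in this construction. ∎

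### E.2 Two Blocks of Dimension Two

Let $g\in\mathcal G_d$. By a blockwise affine change of coordinates, assume $0\in\mathcal Z$ and $G(0)=I$. Let $\psi_1$ be an orthogonal matrix whose two pairs of columns span a splitting with $r=2$ and $t_1\ne t_2$.

**Step 1 (A formal chart).** We extend $\psi_1$ to a formal series $\psi(y)$ such that $\hat g=g\circ\psi$ has $E_{i\alpha}=0$ for $i\in\{1,2\}$ and $\alpha\in\{3,4\}$. Write (7) as $\mathcal DE=2\Delta$, where
$$\Delta=\langle\hat g_{14},\hat g_{23}\rangle-\langle\hat g_{13},\hat g_{24}\rangle.$$
Suppose that $E=O(|y|^\ell)$ and $\Delta=O(|y|^{\ell-1})$, as holds initially for $\ell=1$. The degree-$\ell$ part of $E$ then lies in $\ker\mathcal D$.

The operator $\mathcal D$ is the tensor product of the planar curl operators in $(y_1,y_2)$ and $(y_3,y_4)$. On polynomials, each curl has the gradients as its kernel. So this part of $E$ equals $\partial_\alpha u_i+\partial_iu_\alpha$ for a homogeneous field $u$ of degree $\ell+1$. Subtracting $\psi_1u$ from $\psi$ gives $E=O(|y|^{\ell+1})$, and hence again $\Delta=O(|y|^{\ell-1})$.

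Both estimates survive the addition of $\psi_1(\chi_1,\chi_2,-\chi_3,-\chi_4)^\top$ to $\psi$, where $\chi$ is any homogeneous polynomial of degree $\ell+2$ and subscripts denote derivatives. We choose $\chi$ to cancel the degree-$(\ell-1)$ part of $\Delta$.

- For $\ell=1$, the value $\Delta(0)$ is a quadratic polynomial $f$ in the third derivatives of $\chi$. If only $x=\chi_{113}$ and $x'=\chi_{124}$ are nonzero, its quadratic part is $-xx'$. Thus $f$ has a zero with $df\ne0$, which we select.
- For $\ell\ge2$, the change in degree $\ell-1$ is $\mathcal L\chi$, where $\mathcal L$ applies this fixed $df$ to the third derivatives of $\chi$. It is a nonzero homogeneous operator with constant coefficients. It maps onto the homogeneous polynomials of degree $\ell-1$, since its adjoint for the pairing $(P,Q)\mapsto P(\partial)Q(0)$ is multiplication by a nonzero polynomial.

This completes the induction.

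**Step 2 (Correcting the generator).** By Borel's lemma, the series is the Taylor series of a smooth local diffeomorphism. Let $h$ be its inverse. Then $\Lambda_{Jh}(G)$ vanishes to infinite order at $0$.

By (6), $\Lambda_{Jh}$ has rank four at $0$, so it has a smooth right inverse nearby. We obtain a $\mathbb B$-valued field $\Theta$, vanishing to infinite order at $0$, with $\Lambda_{Jh}(G+\Theta)=0$.

Let $\omega$ be a compactly supported smooth cutoff equal to $1$ near $0$. Then $\Theta_j(z)=\omega(jz)\Theta(z)$ tends to $0$ in $C^\infty$. Nash's perturbation theorem gives $g_j\in\mathcal G_d$ with metric $G+\Theta_j$ and $g_j\to g$. Near $0$, the map $h$ is a nontrivial smooth orthogonal chart for $g_j$. ∎

### E.3 Solutions of Class $C^1$

Put $M=G^{-1}$ and $E(h)=J\hat c\,M\,J\hat s^\top$. A chart is orthogonal exactly when $E(h)=0$. Below, $C$ denotes constants depending only on $m$.

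By a blockwise linear change, assume $M=I$ at some point of $\mathcal C_0\times\mathcal S$. Fix a small $\eta>0$ and a ball $D$ about that point, with closure in $\mathcal C_0\times\mathcal S$, on which $\|M-I\|\le\eta$. We work with smooth maps $h$ that equal the identity outside a compact subset of $D$ and satisfy $\|Jh-I\|<\eta$.

**Step 1 (One oscillation).** Let $\xi$ be the $i$th content basis vector plus or minus the $\alpha$th style basis vector. Put
$$u=J\hat c\,M\xi,\qquad w=J\hat s\,M\xi,\qquad\kappa=\xi^\top M\xi,\qquad\theta=\lambda\xi^\top z.$$
For $\varphi\in C_c^\infty(D)$ with $|\varphi|\le1$, define
$$\hat c'=\hat c+\frac{\varphi\sin\theta+\frac14\varphi^2\sin2\theta}{\lambda\kappa}\,u,\qquad\hat s'=\hat s-\frac{\varphi\sin\theta}{\lambda\kappa}\,w.$$
Up to $O(1/\lambda)$, the Jacobians change by $k_1u\xi^\top/\kappa$ and $k_2w\xi^\top/\kappa$, where
$$k_1=\varphi\cos\theta+\tfrac12\varphi^2\cos2\theta,\qquad k_2=-\varphi\cos\theta.$$
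Hence $E$ changes by $(k_1+k_2+k_1k_2)\,uw^\top/\kappa+O(1/\lambda)$, and
$$k_1+k_2+k_1k_2=-\tfrac12\varphi^2-\tfrac12\varphi^3\cos\theta\cos2\theta.$$
Thus the step adds $\mp\varphi^2/4$ to the entry $E_{i\alpha}$, with an error in each entry of at most $C(\eta\varphi^2+|\varphi|^3)+O(1/\lambda)$. It changes $Jh$ by at most $C|\varphi|+O(1/\lambda)$, and $h$ by $O(1/\lambda)$.

**Step 2 (Iteration).** Suppose that all entries of $E(h)$ are bounded by $\varepsilon$. They are compactly supported in $D$. We can therefore choose $\varphi^\pm_{i\alpha}\in C_c^\infty(D)$, bounded by $2\sqrt\varepsilon$, with
$$\big|\tfrac14(\varphi^+_{i\alpha})^2-\tfrac14(\varphi^-_{i\alpha})^2-E_{i\alpha}\big|\le\varepsilon/8.$$
Apply the corresponding $2pq$ oscillations in turn, each with sufficiently large $\lambda$. If $C(\eta+\sqrt\varepsilon)\le1/4$, the entries of the new $E$ are bounded by $\varepsilon/2$, and $Jh$ has changed by at most $C\sqrt\varepsilon$.

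Choose $\eta<1$ and then $\varepsilon_0$ so that this inequality holds and $C\sqrt{\varepsilon_0}\sum_{j\ge0}2^{-j/2}<\eta/2$. Start from a map $h_0$ with $\|Jh_0-I\|<\eta/2$, with the entries of $E(h_0)$ bounded by $\varepsilon_0$, and with $\hat c_0\not\equiv c$.

The iterates converge in $C^1$ to a map $h$ with $E(h)=0$ and $\|Jh-I\|\le\eta$. This map is the identity outside $D$, so it is a diffeomorphism of $\mathcal Z$.

Large frequencies keep $h$ as close to $h_0$ as desired in the uniform norm, so we may ensure $\hat c\not\equiv c$. But $\hat c=c$ outside $D$, and every fiber $\{c\}\times\mathcal S$ contains points outside $D$. Hence $\hat c$ is not a function of $c$ alone. It is not a function of $s$ alone either, since it equals $c$ on an open set. Neither (3) nor (4) holds. ∎
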